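# With Two Outputs, Global Minimizers of $\ell^p$-Regularized Objectives Can Be Arbitrarily Far from the Sparsest ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single-hidden-layer ReLU network with one output, minimizing the $\ell^p$ path norm with $p$ small enough is known to produce a sparsest interpolant of any dataset. We ask whether any sparsity guarantee remains once neurons are shared between outputs. In general, none does. For every $n$ we construct a two-output dataset of $\Theta(n)$ points that can be fit with 251 nonzero input weights. Yet for every $0<p\le1$, however wide the network, every global minimizer has at least $n$ of them. The cause is a geometric cascade of tiny weights, whose cost stays bounded regardless of its length. We also locate the limits of this failure. For small $p$ it requires weights of size $e^{\Omega(1/p)}$, occurs only on a null set of labels, and is removed by a vanishing $\ell^1$ term. For univariate inputs, small $p$ always yields a sparsest interpolant, whose number of neurons we determine exactly for any number of outputs.

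## 1 Introduction

Penalizing $\sum_i|u_i|^p$ with $p$ near zero is a standard substitute for counting nonzero parameters. Nakhleh and Nowak (2025) justified this substitution for single-hidden-layer ReLU networks with scalar output. On every dataset, and for all $p$ below a data-dependent threshold, each interpolant of minimal $\ell^p$ path norm has the fewest possible nonzero input weights. They list multi-output networks as a direction for future work.

With several outputs, a neuron can be stored once and used by all of them. Sharing is thus a new source of sparsity, and one would like the penalty to exploit it. We ask for much less than exact recovery: *if a dataset can be fit with $s$ weights, is there some $p$ for which an $\ell^p$ minimizer has a number of weights bounded in terms of $s$?* Our contributions are as follows.

1. **Exact sparsity for univariate inputs and any number of outputs.** In Section 3 we give a formula for the smallest number of shared neurons that interpolates a dataset. We prove that $\ell^p$ minimizers attain it for small $p$. Unlike in the scalar case, they need not be $\ell^1$ minimizers.

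2. **No sparsity guarantee for multivariate inputs and two outputs.** Our main result, Theorem 4.1, answers the question negatively. A constant number of weights suffices to fit the data, but all minimizers, for all $p\in(0,1]$, have a number of weights at least proportional to the sample size and the input dimension.

3. **The cause of the failure, and a repair.** Theorem 4.2 shows that, for small $p$, a minimizer that is not sparsest must contain an exponentially large weight. Adding $p$ times the $\ell^1$ path norm therefore restores exact sparsity on every dataset.

## 2 Related work

**Equivalence of $\ell^p$ and $\ell^0$ minimization:** Under linear or polyhedral constraints, $\ell^p$ minimizers are sparsest for small $p$ (Peng et al., 2015; Yang et al., 2022). Nakhleh and Nowak (2025) bring scalar-output networks into this setting using the activation-pattern reformulation of Pilanci and Ergen (2020). Lee et al. (2026) compute sparsest bounded-weight networks by mixed-integer linear programming. Both network results normalize each output weight to a sign. With two outputs, the normalized output weight ranges over a circle and the constraints remain bilinear. Failure at one *fixed* $p$ already occurs in linear models (e.g., Wang et al., 2011). The failure proved here persists on a fixed dataset as $p\downarrow0$.

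**Multi-output ReLU networks:** Shenouda et al. (2024) show that weight decay acts as a group penalty on the output weight vectors and promotes neuron sharing. For univariate inputs and $p=1$, Nakhleh et al. (2024) prove that the multi-output minimizer is generically the connect-the-dots interpolant. Debarre et al. (2022) determine the minimal number of knots for one output, and Theorem 3.1 extends their count.

**Diverging weights:** Low-complexity models can approach a limit of higher complexity as their parameters diverge. This is known for tensor rank (de Silva and Lim, 2008) and for vector-valued or sparse ReLU networks (Lim et al., 2022; Le et al., 2023), where it is used to show that best approximations may not exist. We borrow from these works the device of two large, nearly cancelling terms. It does not suffice by itself, since it also occurs for univariate inputs, where the equivalence holds. Our cascade is modeled on the classical four subspace problem (Gelfand and Ponomarev, 1972). Our positive results use the Łojasiewicz inequality, as is standard in exact penalization (Luo et al., 1996).

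## 3 Univariate multi-output $\ell^p$-regularized neural networks

Throughout the paper, the $N$ inputs are distinct, the labels lie in $\mathbb R^D$, and $\|\cdot\|$ is the Euclidean norm. The width $K\ge N$ is fixed, so interpolation is always possible. In this section $x_1<\dots<x_N$ and
$$f_\theta(x)=\sum_{k=1}^K v_k(w_kx+b_k)_++ax+a_0,\qquad v_k,a,a_0\in\mathbb R^D.$$
We study the problem
$$\min_\theta\ \sum_{k=1}^K\|w_kv_k\|^p\quad\text{subject to } f_\theta(x_i)=y_i,\ i=1,\dots,N. \tag{1}$$
For $p=0$, the objective is the number of neurons with $w_kv_k\neq0$.

### 3.1 Reformulation of (1) in terms of knots

Up to an affine function, a neuron with $w_k\ne0$ equals $c_k(x-z_k)_+$, with *knot* $z_k=-b_k/w_k$ and *slope change* $c_k=|w_k|v_k$. For $2\le i\le N-1$, let
$$\Delta_i=\frac{y_{i+1}-y_i}{x_{i+1}-x_i}-\frac{y_i-y_{i-1}}{x_i-x_{i-1}},$$
and let $\varphi_i$ be the piecewise linear hat function supported on $[x_{i-1},x_{i+1}]$ with $\varphi_i(x_i)=1$. The same second difference applied to $(x-z)_+$ gives $\varphi_i(z)$. Hence (1) amounts to minimizing $\sum_k\|c_k\|^p$ subject to
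$$\sum_{k=1}^K\varphi_i(z_k)c_k=\Delta_i,\qquad i=2,\dots,N-1. \tag{2}$$
We may assume that all $z_k\in[x_1,x_N]$.

### 3.2 Geometric characterization of the minimal sparsity

A *run* is a nonempty set of consecutive indices in $\{2,\dots,N-1\}$. A run $R$ is *balanced* if
$$\sum_{i\in R}(-1)^i\kappa_i\Delta_i=0\quad\text{for some numbers }\kappa_i>0.$$
Let $\nu$ be the largest number of pairwise disjoint balanced runs.

**Theorem 3.1.** *The optimal value of (1) for $p=0$ is $s=N-2-\nu$. Moreover, there is $c>0$, depending only on the data and $K$, such that in every interpolating network the $s$ largest of the numbers $\|c_k\|$ have product at least $c$.*

The proof is in Appendix A.1.1. For $D=1$, the minimal balanced runs are single zeros and adjacent pairs of equal sign, and the formula reduces to that of Debarre et al. (2022).

The product bound is needed because an individual knot can be made negligible. Take $\Delta_2=(1,0)$, $\Delta_3=(0,1)$ and $\Delta_4=(-1,\varepsilon)$. Two knots suffice for every $\varepsilon>0$. At $\varepsilon=0$ three are required, but the third can have an arbitrarily small slope change. Theorem 3.1 says that the others must then grow enough to compensate.

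### 3.3 Sparsity of solutions to (1) for small $p$

The next lemma, also used in Section 4, shows that only exponentially large weights can obstruct sparse recovery.

**Lemma 3.1.** *Let $\Omega$ be a compact subset of a Euclidean space, let $F\subset\mathbb R^M\times\Omega$ be nonempty, closed and semialgebraic, and let $\mu\in\{0,1\}$. Along a sequence $p\downarrow0$, let $(u_p,\omega_p)$ minimize $\|u\|_p^p+\mu p\|u\|_1$ over $F$. If $\limsup\|u_p\|_\infty^p\le1$, then eventually $\|u_p\|_0=\min_F\|u\|_0$.*

The product bound rules out such weights, which gives the following.

**Theorem 3.2.** *For every univariate dataset and every $D$, there is $p^*>0$ such that each solution of (1) with $0<p<p^*$ has exactly $N-2-\nu$ active neurons.*

The proofs are in Appendices A.1.2 and A.1.3.

For one output, these solutions also minimize the $\ell^1$ path norm (Nakhleh and Nowak, 2025). For two outputs they need not. If $\Delta_2=(1,0)$, $\Delta_3=(1,1)$ and $\Delta_4=(0,1)$, the solutions for small $p$ have two knots. No two consecutive $\Delta_i$ are aligned, so the unique optimal function for $p=1$ is the connect-the-dots interpolant (Nakhleh et al., 2024), which has three.

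## 4 Multivariate multi-output $\ell^p$-regularized neural networks

For $x\in\mathbb R^d$, write $\bar x=(x,1)$ and
$$f_\theta(x)=\sum_{k=1}^Kv_k(w_k^\top\bar x)_+,\qquad v_k\in\mathbb R^D,\ w_k\in\mathbb R^{d+1}.$$
Define
$$R_p(\theta)=\sum_{k=1}^K\|v_k\|^p\|w_k\|_p^p,\qquad R_0(\theta)=\lim_{p\downarrow0}R_p(\theta)=\sum_{k:\,v_k\ne0}\|w_k\|_0.$$
Thus $R_0$ is the sparsity measure of Nakhleh and Nowak (2025): it counts the nonzero input weights and biases of active neurons. For $D=1$, $R_p$ is their $\ell^p$ path norm. We consider
$$\min_\theta R_p(\theta)\quad\text{subject to } f_\theta(x_i)=y_i,\ i=1,\dots,N, \tag{3}$$
and call the solutions for $p=0$ *sparsest*. By homogeneity we may normalize $\|v_k\|=1$, with $w_k=0$ for inactive neurons. The feasible set is then closed and $R_p$ is coercive for $p>0$, so solutions exist.

One could instead use $\|v_k\|_p^p$ in $R_p$. That penalty is unchanged when a neuron is split into $D$ single-output copies. It therefore gives no credit for sharing, and at large width it decouples into $D$ scalar problems.

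### 4.1 Failure of sparsity for every $p$

**Theorem 4.1.** *For every $n\ge1$ and $D\ge2$, there is a dataset of $N=\Theta(n)$ points in dimension $d=3n+202$ such that, for every width $K\ge N$:*

1. *some interpolating network has $R_0\le251$;*
2. *for every $0<p\le1$, every solution of (3) has $R_0\ge n$.*

The substance of the theorem lies in small $p$, which we handle with the two-output *base dataset* below. A simple extension covers the remaining $p$.

The input coordinates are named by their unit vectors. There are *signal* coordinates
$$t_0,t_1,t_2,t_3,\quad a_1,\dots,a_n,\quad b_0,\dots,b_n,$$
and *gate* coordinates $g_{r,\ell}$ for $1\le r\le4$ and $1\le\ell\le49$. In the output space, let $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(-1,-1)$.

A *test* consists of a set $S\subset\{1,2,3,4\}$, two signal directions $\xi,\xi'$, and a vector $\gamma\in\mathbb R^2$. For every $\ell$ and all $m,m'\in\{0,\dots,13\}$, it contributes two labeled points:
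$$m\xi+m'\xi'-\sum_{r\notin S}g_{r,\ell}\ \mapsto\ m\gamma,\qquad\qquad m\xi+m'\xi'-\sum_{r=1}^4g_{r,\ell}\ \mapsto\ 0. \tag{4}$$
The base dataset consists of the origin, labeled $0$, and the points of the following $4n+4$ tests, with repetitions removed.

| Test | $S$ | $\xi$ | $\gamma$ | $\xi'$ | Range |
|---|---|---|---|---|---|
| T1 | $\{1\}$ | $t_1$ | $e_1$ | $b_j$ | $0\le j\le n$ |
| T2 | $\{2\}$ | $t_2$ | $e_2$ | $a_j$ | $1\le j\le n$ |
| T3 | $\{3\}$ | $t_3$ | $e_3$ | $t_2$ | |
| T4 | $\{1,4\}$ | $t_0$ | $-e_2$ | $0$ | |
| T5 | $\{2,4\}$ | $b_0$ | $-e_1$ | $t_1$ | |
| T6 | $\{1,2,3\}$ | $t_2$ | $e_2$ | $b_{j-1}+a_j$ | $1\le j\le n$ |
| T7 | $\{1,2,4\}$ | $t_1$ | $e_1$ | $a_j+b_j$ | $1\le j\le n$ |

**Lemma 4.1.** *The base dataset is interpolated by a five-neuron network with $R_0=250$. It is also interpolated by four-neuron networks $\theta_p$ with*
$$\lim_{p\downarrow0}R_p(\theta_p)=242-23\,(5/6)^{n+1}.$$

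**Lemma 4.2.** *There is $c=c(n)>0$ such that every interpolant of the base dataset with $R_0<n$, of any width, has $R_p\ge242\,c^p$ for all $0<p\le1$.*

The proofs of these lemmas and of Theorem 4.1 are in Appendices A.2.1–A.2.3. The idea is as follows. A neuron that responds to a gate pays for 49 weights, so it is economical to use one neuron per gate. The first three neurons then have output directions $e_1,e_2,e_3$. The fourth has a free direction $(1,\lambda)$.

Tests T5–T7 force a cascade of weights of sizes $\lambda,\lambda^2,\lambda^3,\dots$. Test T4 prevents $\lambda=0$ by forcing weights of size $1/\lambda$. With $\lambda=\tau^{1/p}$, the cascade costs only a convergent series in $\tau$, and the total cost is about
$$98+\frac{100}{\tau}+\frac4{1-\tau}.$$
This is minimized at $\tau=5/6$, with value 242. There, cutting the cascade at level $j$ with an extra gated neuron costs $49\tau^j$, while continuing it to the end costs less than $24\tau^j$. The penalty always prefers to continue.

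**Remark 1.** Even the optimal values fail to converge. For $n>250$, letting $p\downarrow0$ in Lemma 4.2 shows that $\min R_0\ge242$ on the base dataset, whereas $\limsup_{p\downarrow0}\min R_p<242$. Both lemmas also hold with any other fixed norm on the $v_k$, since this changes $R_p$ by a factor of at most $C^p$.

### 4.2 Conditions that restore sparsity

**Theorem 4.2.** *Fix the inputs, the number of outputs $D$, and the width $K\ge N$.*

1. *For any labels, there are $\delta,p^*>0$ such that, for $0<p<p^*$, each solution of (3) either is sparsest or has $\max_k\|v_k\|\|w_k\|_\infty\ge e^{\delta/p}$.*
2. *For Lebesgue-almost all labels, each solution of (3) is sparsest for all sufficiently small $p$.*
3. *For any labels, each interpolant minimizing $R_p+pR_1$ is sparsest for all sufficiently small $p$.*

The proof is in Appendix A.2.4. Part 2 says nothing about data with a very sparse fit. The labels that can be fit with $s$ weights form a set of dimension at most $Ds$, which is itself null when $s<N$. For such data the relevant guarantee is part 3.

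## 5 Conclusion and Discussion

The $\ell^p$ penalty converges to a count of parameters for each fixed network, but the minimizing network may change with $p$. With shared neurons it can use weights of size $e^{\pm\Theta(1/p)}$, which the penalty counts inaccurately. For univariate inputs, the large weights always cost at least as much as the small ones save. For multivariate inputs and two outputs, a bounded number of large weights can support arbitrarily many small ones.

Our counterexample has large constants and growing input dimension. We do not know the smallest dimension in which exact recovery fails. We also leave open whether the penalty $\sum_k(\|v_k\|\|w_k\|)^p$ recovers the minimal number of *neurons* on every multivariate multi-output dataset.

## References

- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- T. Debarre, Q. Denoyelle, M. Unser, J. Fageot. Sparsest piecewise-linear regression of one-dimensional data. *J. Comput. Appl. Math.*, 2022.
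- V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 2008.
- I. M. Gelfand, V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai* 5, 1972.
- Q.-T. Le, E. Riccietti, R. Gribonval. Does a sparse ReLU network training problem always admit an optimum? *NeurIPS*, 2023.
- C. Lee, J. Linderoth, T. Serra. What is the sparsest neural network that fits the data? arXiv:2612.50276, 2026.
- L.-H. Lim, M. Michałek, Y. Qi. Best $k$-layer neural network approximations. *Constr. Approx.*, 2022.
- Z.-Q. Luo, J.-S. Pang, D. Ralph. *Mathematical Programs with Equilibrium Constraints.* Cambridge University Press, 1996.
- J. Nakhleh, R. D. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. *NeurIPS*, 2025. arXiv:2505.21791.
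- J. Nakhleh, J. Shenouda, R. D. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696, 2024.
- J. Peng, S. Yue, H. Li. NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018, 2015.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- J. Shenouda, R. Parhi, K. Lee, R. D. Nowak. Variation spaces for multi-output neural networks. *JMLR*, 2024.
- M. Wang, W. Xu, A. Tang. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. *IEEE Trans. Inf. Theory*, 2011.
- L. Yang, X. Chen, S. Xiang. Sparse solutions of a class of constrained optimization problems. *Math. Oper. Res.*, 2022.

## A Proofs of main results

### A.1 Univariate results

#### A.1.1 Proof of Theorem 3.1

In this proof, constants $c,C>0$ depend only on the data and $K$.

**Upper bound.** Let $\{\alpha,\dots,\beta\}$ be a balanced run with coefficients $\kappa_i$. Put $S_i=\sum_{j=\alpha}^i(-1)^j\kappa_j\Delta_j$, so that $S_{\alpha-1}=S_\beta=0$. For $\alpha\le i<\beta$, place a knot at the point $z\in(x_i,x_{i+1})$ where $\varphi_i(z)=\kappa_{i+1}/(\kappa_i+\kappa_{i+1})$. Give it slope change $(-1)^i(\kappa_i^{-1}+\kappa_{i+1}^{-1})S_i$.

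For $i$ in the run, these knots contribute $(-1)^i(S_i-S_{i-1})/\kappa_i=\Delta_i$ to (2). They contribute nothing to the other equations. Do this on $\nu$ disjoint balanced runs, and place a knot with slope change $\Delta_i$ at $x_i$ for each remaining index $i$. This solves (2) with $s=N-2-\nu$ knots.

It remains to prove the product bound, which also shows that $s$ knots are necessary.

**Removing the balanced runs.** Repeatedly choose the balanced run with the smallest right endpoint among those disjoint from the earlier choices. The chosen right endpoints meet every balanced run, so there are exactly $\nu$ of them. The set $I$ of the other $s$ indices contains no balanced run.

Stiemke's lemma states that finitely many vectors have no vanishing combination with strictly positive coefficients if and only if some linear functional is nonnegative on all of them and positive on at least one. Hence, for every run $R\subset I$ and all $\kappa_i>0$,
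$$\Big\|\sum_{i\in R}(-1)^i\kappa_i\Delta_i\Big\|\ge c\min_{i\in R}\kappa_i. \tag{5}$$

**Tree components.** Fix a solution of (2). Discard the knots with $c_k=0$ and order the rest by decreasing $\|c_k\|$. Say that knot $k$ *touches* $i$ if $\varphi_i(z_k)>0$.

A set $\mathcal K$ of knots defines a multigraph on any $I'\subset I$. A knot touching two indices of $I'$ is an edge, and a knot touching exactly one is a loop. The components are runs. Say that $\mathcal K$ *covers* $I'$ if no component is a tree, where loops and parallel edges count as cycles.

Let $T$ be a tree component, with edge $k(i)$ joining $i$ and $i+1$. Suppose that all other knots of the network touching $T$ have $\|c_k\|\le\eta$. Define $\kappa_i>0$ on $T$ by
$$\kappa_i\varphi_i(z_{k(i)})=\kappa_{i+1}\varphi_{i+1}(z_{k(i)}),\qquad\max_{i\in T}\kappa_i=1.$$
Put $S_i=(-1)^i\kappa_i\varphi_i(z_{k(i)})c_{k(i)}$ if $i,i+1\in T$, and $S_i=0$ otherwise. By (2) and $0\le\varphi_i\le1$,
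$$\big\|(-1)^i\kappa_i\Delta_i-(S_i-S_{i-1})\big\|\le K\eta,\qquad\|S_i\|\le\min(\kappa_i,\kappa_{i+1})\,\|c_{k(i)}\|, \tag{6}$$
for the vertices and edges of $T$, respectively. If $\eta=0$, summing the first relation shows that $T$ is balanced, which is impossible. In particular, the set of all knots covers $I$.

We claim that $T$ contains a run $J$ with
$$\eta\prod_{i,i+1\in J}\|c_{k(i)}\|\ge c. \tag{7}$$
Choose $i_0$ with $\kappa_{i_0}=1$. Cut $T$ at every edge with $\|S_i\|\le\eta$, and let $J$ be the piece containing $i_0$. Let $q=|J|$ and $\sigma_0=\eta$. Let $\sigma_1\le\dots\le\sigma_{q-1}$ be the values of $\|S_i\|$ on the edges inside $J$, all of which exceed $\eta$.

For $0\le j<q$, cutting $J$ at the edges corresponding to $\sigma_1,\dots,\sigma_j$ leaves $j+1$ runs. By (6), the sum in (5) over each of them has norm at most $(2+NK)\sigma_j$. So each contains an index with $\kappa_i\le C\sigma_j$. The $(j+1)$-th smallest $\kappa_i$ on $J$ is therefore at most $C\sigma_j$. Multiplying over $j$ gives
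$$\prod_{i\in J}\kappa_i\le C^q\eta\prod_{i,i+1\in J}\|S_i\|\le C^q\eta\prod_{i,i+1\in J}\|c_{k(i)}\|\ \prod_{i\in J}\kappa_i.$$
The last step uses (6), with each minimum bounded by the value at the endpoint farther from $i_0$. This proves (7).

**Induction.** We show by induction on $|I'|$ that any initial segment $\mathcal K$ of the ordered knots that covers $I'$ contains $|I'|$ knots, each touching $I'$, whose norms have product at least $c^{|I'|}$. The case $I'=\emptyset$ is trivial.

Otherwise, shorten $\mathcal K$ until it is minimal. Let $k_0$ be its last knot and let $\eta=\|c_{k_0}\|$. Adding a knot reduces the number of tree components by at most one. So $\mathcal K'=\mathcal K\setminus\{k_0\}$ has exactly one tree component $T$, and $k_0$ touches $T$. Every knot touching $T$, other than its edges, lies outside $\mathcal K'$ and has norm at most $\eta$. Thus (7) supplies $|J|$ knots with product at least $c$, namely $k_0$ and the edges inside $J$.

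The set $\mathcal K'$ covers $I'\setminus J$, because each remaining piece of $T$ acquires a loop from the edge that joined it to $J$. By induction we obtain $|I'|-|J|$ knots of $\mathcal K'$ touching $I'\setminus J$. These differ from the knots already chosen, which completes the induction. Taking $I'=I$ proves the theorem. ∎

#### A.1.2 Proof of Lemma 3.1

We use the following form of the Łojasiewicz inequality (Bochnak et al., 1998, Proposition 2.6.2 and Theorem 2.6.6). Let $g,h$ be continuous semialgebraic functions on a closed semialgebraic set, with $h=0$ wherever $g=0$. Then $|h(z)|^a\le C(1+\|z\|)^b|g(z)|$ on that set, for some $a,b,C>0$.

Let $s=\min_F\|u\|_0$. Comparison with a fixed sparsest point gives
$$\|u_p\|_p^p+\mu p\|u_p\|_1\le s+o(1). \tag{8}$$
Suppose the conclusion fails. Pass to a subsequence on which $\|u_p\|_0>s$ and each $|u_{p,i}|^p$ has a limit in $[0,1]$. Let $Z$ be the set of indices whose limit is less than 1.

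On $F$, define $g=\max_{i\in Z}|u_i|$, with $g=0$ if $Z$ is empty. Let $F_0=\{g=0\}\cap F$ and $h=\min\{1,\operatorname{dist}(\cdot,F_0)\}$, with $h=1$ if $F_0$ is empty. Write $g_p,h_p$ for the values at $(u_p,\omega_p)$.

For some $\gamma>0$ we eventually have $g_p\le e^{-\gamma/p}$. Also $1+\|(u_p,\omega_p)\|=e^{o(1/p)}$. Hence
$$h_p\le e^{o(1/p)}g_p^{1/a}\to0,$$
so for small $p$ there is $(u',\omega')\in F_0$ at distance $h_p$ from $(u_p,\omega_p)$.

For $i\notin Z$ we have $|u_{p,i}|^{p-1}=e^{o(1/p)}$, and concavity gives $|u_i'|^p\le|u_{p,i}|^p+p|u_{p,i}|^{p-1}h_p$. The $\ell^1$ term increases by at most $pMh_p$. The coordinates in $Z$ become zero, which saves at least $g_p^p$. The objective therefore changes by at most
$$e^{o(1/p)}g_p^{1/a}-g_p^p.$$
For small $p$ this is negative unless $g_p=0$. By optimality $g_p=0$, and so $\|u_p\|_0=M-|Z|=\lim\|u_p\|_p^p\le s$ by (8). This is a contradiction. ∎

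#### A.1.3 Proof of Theorem 3.2

The case $s=0$ is trivial. Write $c_k=u_k\hat c_k$ with $u_k\in\mathbb R$ and $\|\hat c_k\|=1$. Then (2) defines a set $F$ as in Lemma 3.1, with $\omega=(\hat c_k,z_k)_k$.

Take minimizers along any sequence $p\downarrow0$, and let $\rho_1\ge\dots\ge\rho_s$ be the $s$ largest values of $|u_k|^p$. By (8), $\sum_j\rho_j\le s+o(1)$. By Theorem 3.1, $\sum_j\log\rho_j\ge p\log c$. Thus
$$\sum_{j=1}^s(\rho_j-1-\log\rho_j)\le o(1).$$
Every summand is nonnegative, so $\rho_1\to1$. By Lemma 3.1 the minimizers are eventually sparsest. Since the sequence was arbitrary, the theorem follows. ∎

### A.2 Multivariate results

For a direction $\xi$ in the input space, $w\cdot\xi$ denotes the inner product with the non-bias part of $w$.

#### A.2.1 Proof of Lemma 4.1

Each neuron below has zero bias and nonnegative signal weights, and is assigned to one gate $r$. Its weight on each of $g_{r,1},\dots,g_{r,49}$ is 39 times its largest signal weight. Its other gate weights are zero.

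The signal part of each point in (4) is nonnegative and has $\ell^1$ norm at most 39. So the neuron vanishes at the second point of (4). At the first point it vanishes if $r\notin S$ and acts linearly if $r\in S$. It therefore suffices to check, for each test, that
$$\sum_k(w_k\cdot\xi)v_k=\gamma,\qquad\sum_k(w_k\cdot\xi')v_k=0, \tag{9}$$
where the sums run over the neurons assigned to gates in $S$.

**The sparse network.** Take five neurons whose gate, signal weights and output vector are
$$(1,t_1,e_1),\quad(2,t_2,e_2),\quad(3,t_3,e_3),\quad(4,t_0,-e_2),\quad(4,b_0,-e_1).$$
In each test, the first sum in (9) has the single nonzero term $\gamma$, and the second has none. Each neuron has 50 nonzero input weights. This also shows that repeated points in the dataset have consistent labels.

**The cascade.** For $0<\lambda\le1$, take the following four neurons.

| Gate | Signal weights | Output vector |
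|---|---|---|
| 1 | $\lambda^{-1}t_0+t_1+\sum_{j=1}^n\lambda^ja_j$ | $e_1$ |
| 2 | $t_2+\sum_{j=0}^n\lambda^{j+1}b_j$ | $e_2$ |
| 3 | $t_3+\sum_{j=1}^n\lambda^ja_j$ | $e_3$ |
| 4 | $\lambda^{-1}t_0+\sum_{j=0}^n\lambda^jb_j$ | $v=-e_1-\lambda e_2$ |

The instances of (9) with at most one nonzero term are immediate. The others come from T4, T5, T6 and T7, and read
$$\lambda^{-1}(e_1+v)=-e_2,\qquad\lambda e_2+v=-e_1,$$
$$\lambda^j(e_1+e_2+e_3)=0,\qquad\lambda^j(e_1+\lambda e_2+v)=0.$$
All four hold.

Now set $\lambda=\tau^{1/p}$ with $\tau=5/6$ and let $p\downarrow0$. The cost of the gate weights tends to $98/\tau+98$. The cost of the signal weights tends to $2/\tau+4\sum_{j=0}^n\tau^j+\tau^{n+1}$. The total is $242-23\tau^{n+1}$. ∎

#### A.2.2 Proof of Lemma 4.2

Normalize $\|v_k\|=1$. Below, $c>0$ depends only on $n$ and may decrease from line to line. The constants in $O(\cdot)$ are absolute.

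**Leaders.** Choose the index $\ell$ that minimizes $\Gamma=\sum_k\sum_{r=1}^4|w_k\cdot g_{r,\ell}|^p$, and write $g_r=g_{r,\ell}$. Then
$$R_p\ge49\,\Gamma+(\text{cost of the signal weights}). \tag{10}$$
For each $r$, choose a neuron $k_r$ maximizing $|w_k\cdot g_r|$, and call it the *leader* of gate $r$. Leaders of different gates are not assumed to be distinct. We abbreviate $v_{k_r},w_{k_r}$ to $v_r,w_r$, and put
$$G_r=|w_r\cdot g_r|,\qquad\eta_r=\sum_{k\ne k_r}|w_k\cdot g_r|,\qquad\eta=\sum_{r=1}^4\eta_r.$$
By subadditivity of $x\mapsto x^p$,
$$\Gamma\ge\sum_r(G_r^p+\eta_r^p)\ge\sum_rG_r^p+\eta^p. \tag{11}$$

Fix a test, and let $A_k(m,m')$ be the preactivation of neuron $k$ at the first point of (4). Subtracting the two interpolation conditions gives, on the grid $\{0,\dots,13\}^2$,
$$\sum_k\delta_k(m,m')v_k=m\gamma,\qquad\delta_k=(A_k)_+-\Big(A_k-\sum_{r\in S}w_k\cdot g_r\Big)_+. \tag{12}$$
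Each $\delta_k$ lies between $0$ and $\sum_{r\in S}w_k\cdot g_r$.

We distinguish two cases, using a small threshold $\eta_0=\eta_0(n)>0$ to be fixed below.

**The case $\eta\ge\eta_0$.** Evaluate (12) at $(m,m')=(1,0)$. Tests T1–T3 give $G_r+\eta_r\ge1$ for $r=1,2,3$. There are fewer than $n$ nonzero weights, so $G_r\ge(G_r+\eta_r)/n$ for every $r$. Hence $G_1,G_2,G_3\ge1/n$.

By T1, the vector $e_1$ is within $\eta_1$ of the line $\mathbb Rv_1$. By T4, the vector $e_2$ is within $\eta_1+G_4+\eta_4$ of that line. These two distances sum to at least 1, so $2\eta_1+G_4+\eta_4\ge1$. In the same way, T2 and T5 give $2\eta_2+G_4+\eta_4\ge1$.

If $G_4+\eta_4\ge1/2$, then $G_1,\dots,G_4,\eta\ge c$. Otherwise $G_1,G_2,G_3,\eta_1,\eta_2\ge c$. In both cases (10) and (11) give $R_p\ge245\,c^p$.

For the rest of the proof, assume that $\eta<\eta_0$. The bounds $G_1,G_2,G_3\ge1/n$ still hold.

**Linearizing a test.** Neurons that lead no gate in $S$ contribute at most $\eta$ in total to (12). There are at most three other neurons, and for each of them $\delta_k$ bends along at most two lines in the $(m,m')$-plane. A line meets the interiors of at most 25 of the 169 unit squares of the grid. Since $6\cdot25<169$, all of these $\delta_k$ are affine on some unit square.

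Taking differences along the two sides of that square gives
$$\sum_{r\in S}\epsilon_r(w_r\cdot\xi)v_r=\gamma+O(\eta), \tag{13}$$
$$\sum_{r\in S}\epsilon_r(w_r\cdot\xi')v_r=O(\eta). \tag{14}$$
The numbers $\epsilon_r\in\{0,\pm1\}$ depend on the test but are the same in both equations. If a neuron leads several gates in $S$, we count it once and set its other $\epsilon_r$ to zero. The range of $\delta_k$ also gives
$$|\epsilon_r\,w_r\cdot\xi|\le\sum_{r'\in S}|w_r\cdot g_{r'}|. \tag{15}$$

**Tests T1–T3.** For $r=1,2,3$, equation (13) gives $\epsilon_r\ne0$, $|w_r\cdot t_r|\ge1/2$ and $v_r=\pm e_r/\|e_r\|+O(\eta)$. Any two of $v_1,v_2,v_3$ therefore have determinant at least $1/2$ in absolute value. Equation (14) gives, for all $j$,
$$w_1\cdot b_j=O(\eta),\qquad w_2\cdot a_j=O(\eta),\qquad w_3\cdot t_2=O(\eta). \tag{16}$$
Put $\lambda=|\det(v_1,v_4)|\le1$. To *eliminate* $v_r$ from an equation will mean to take the determinant of both sides with $v_r$.

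**Test T4.** Eliminating $v_1$ from (13) gives $\lambda|\epsilon_4\,w_4\cdot t_0|\ge1/2$. So $\lambda>0$ and $k_1\ne k_4$. By (13) and the triangle inequality, $|\epsilon_1\,w_1\cdot t_0|\ge1/(2\lambda)-2$. The right side of (15) is at most $G_r+\eta$, and so
$$|w_1\cdot t_0|,\ \ |w_4\cdot t_0|,\ \ G_1,\ \ G_4\ \ge\ \frac1{2\lambda}-3. \tag{17}$$

**Test T5.** Eliminating $v_2$ from (13) gives $\epsilon_4\ne0$ and $|w_4\cdot b_0|\ge1/2$. Eliminating $v_2$ from (14), and $v_4$ from (13), then gives
$$(w_4\cdot t_1)\det(v_4,v_2)=O(\eta),\qquad|w_2\cdot b_0|\ge\lambda-O(\eta). \tag{18}$$

**Test T6.** Eliminate $v_1$ from (13). The right side has absolute value $1+O(\eta)$, and the term with $r=3$ is $O(\eta)$ by (16). So $\epsilon_2\ne0$. Eliminating either $v_3$ or $v_1$ from (14), and using (16), gives
$$|w_1\cdot a_j|,\ \ |w_3\cdot(b_{j-1}+a_j)|\ \ge\ \tfrac12|w_2\cdot b_{j-1}|-O(\eta). \tag{19}$$

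**Test T7.** Eliminate $v_2$ from (13). The term with $r=4$ is $O(\eta)$ by (18), so $\epsilon_1\ne0$. Eliminating either $v_4$ or $v_2$ from (14), and using (16), gives
$$|w_2\cdot b_j|\ge\lambda|w_1\cdot a_j|-O(\eta),\qquad|w_4\cdot(a_j+b_j)|\ge\tfrac12|w_1\cdot a_j|-O(\eta). \tag{20}$$

**The cascade must be cut.** By (19) and (20), $|w_2\cdot b_j|\ge\frac\lambda2|w_2\cdot b_{j-1}|-O(\eta)$. Iterate this from (18). The errors sum geometrically because $\lambda/2\le1/2$. Hence there is an absolute constant $C$ such that, for $1\le j\le n$, the four *level-$j$ quantities*
$$|w_2\cdot b_{j-1}|,\qquad|w_1\cdot a_j|,\qquad|w_3\cdot(b_{j-1}+a_j)|,\qquad|w_4\cdot(a_j+b_j)|$$
are all at least $2^{-j-1}\lambda^j-C\eta$.

Since $R_0<n$, some $w_1\cdot a_j$ is zero. So there is a least $J\in\{1,\dots,n\}$ with $C\eta\ge2^{-J-2}\lambda^J$. Then $\eta\ge c\lambda^J$, and for $1\le j<J$ all level-$j$ quantities are at least $c\lambda^j$.

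We also have $(\lambda/2)^n\le(\lambda/2)^J\le4C\eta_0$. Fix $\eta_0$ small enough for the preceding steps and to force $\lambda\le1/100$. The quantities in (17) are then at least $1/(4\lambda)$. Since $|\det(v_1,v_2)|$ and $|\det(v_1,v_3)|$ exceed $\lambda$, the leader $k_4$ differs from $k_2$ and $k_3$. All four leaders are therefore distinct.

**Adding up the cost.** Put $\tau=\lambda^p\in(0,1)$. By (11),
$$\Gamma\ge c^p\big(2/\tau+2+\tau^J\big).$$
For the signal weights we use the following quantities:

- $|w_1\cdot t_0|$ and $|w_4\cdot t_0|$, each at least $c/\lambda$;
- $|w_1\cdot t_1|$, $|w_2\cdot t_2|$, $|w_3\cdot t_3|$ and $|w_4\cdot b_0|$, each at least $1/2$;
- the level-$j$ quantities for $1\le j<J$.

These involve pairwise disjoint sets of weights. Using $|x|^p+|y|^p\ge|x+y|^p$, the signal weights cost at least $c^p\big(2/\tau+4\sum_{j=0}^{J-1}\tau^j\big)$. Now (10) gives
$$c^{-p}R_p\ \ge\ 98+\frac{100}\tau+(1-\tau^J)\frac4{1-\tau}+49\,\tau^J\ \ge\ 98+\frac{100}{\tau}+\min\Big\{\frac4{1-\tau},\,49\Big\}.$$
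By Cauchy–Schwarz, $100/\tau+4/(1-\tau)\ge(10+2)^2=144$. Also $100/\tau+49>144$. Hence $R_p\ge242\,c^p$. ∎

#### A.2.3 Proof of Theorem 4.1

It suffices to treat $D=2$. For larger $D$, pad the labels with zeros. Setting the extra entries of each $v_k$ to zero then preserves interpolation and increases neither $R_p$ nor $R_0$.

**The dataset.** By Lemma 4.1 there is $p_0\in(0,1)$ such that $R_p(\theta_p)<242\,c^p$ for all $p\le p_0$, where $c$ is the constant of Lemma 4.2. Choose $M>n^{1/p_0}$. Add coordinates $q_0,\dots,q_n$, which are zero on the base dataset. Then add the $n$ points $q_0+Mq_j$, for $1\le j\le n$, each labeled $e_1$. The result has $d=3n+202$ and $n\le N=O(n)$.

An interpolant of the base dataset with no weights on the new coordinates vanishes at the new points, because it vanishes at the origin. It can be completed to an interpolant of the full dataset by either of the neurons
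$$e_1(q_0\cdot x)_+\qquad\text{or}\qquad e_1\Big(M^{-1}\sum_{j=1}^nq_j\cdot x\Big)_+.$$
Their costs are $1$ and $nM^{-p}$. Adding the first to the sparse network of Lemma 4.1 proves part 1.

**Sparse networks are not optimal.** Let $\theta$ interpolate the full dataset with $R_0(\theta)<n$, and normalize $\|v_k\|=1$. Some $q_j$ with $j\ge1$ carries no weight, so $f_\theta(q_0)=e_1$. Since $f_\theta(0)=0$, we get $\sum_k|w_k\cdot q_0|\ge1$, and hence $\sum_k|w_k\cdot q_0|^p\ge1$.

Let $\theta^-$ be obtained by deleting all weights on the new coordinates. It interpolates the base dataset, and
$$R_0(\theta^-)<n,\qquad R_p(\theta)\ge R_p(\theta^-)+1.$$

If $p\le p_0$, Lemma 4.2 gives $R_p(\theta_p)<R_p(\theta^-)$. So $\theta_p$ completed by the first neuron is strictly cheaper than $\theta$.

If $p>p_0$, then $nM^{-p}<1$. So $\theta^-$ completed by the second neuron is strictly cheaper than $\theta$. There is room for this neuron because $\theta^-$ has fewer than $n\le K$ active neurons.

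In neither case does $\theta$ solve (3). ∎

#### A.2.4 Proof of Theorem 4.2

After normalization, the interpolants form a set $F$ as in Lemma 3.1, with $u=(w_k)_k$ and $\omega=(v_k)_k$. Let $s=\min_FR_0$. The case $s=0$ is trivial.

**Part 1.** If no such $\delta,p^*$ existed, there would be non-sparsest minimizers along a sequence $p\downarrow0$ with $\|u_p\|_\infty^p\le e^{o(1)}$. This contradicts Lemma 3.1.

**Part 2.** Let $\mathcal A_r\subset\mathbb R^{N\times D}$ be the set of label arrays that can be interpolated with $R_0\le r$. It is a projection of a semialgebraic set, so it is semialgebraic. Thus $\overline{\mathcal A_r}\setminus\mathcal A_r$ has smaller dimension than $\mathcal A_r$ (Bochnak et al., 1998, Proposition 2.8.13), and in particular has measure zero. Labels outside all of these null sets have positive distance from $\mathcal A_{s-1}$.

Fix such labels. In any interpolant, set all but the $s-1$ largest entries of $u$ in absolute value to zero. The outputs move into $\mathcal A_{s-1}$, and they change by at most a constant times the $s$-th largest absolute entry. That entry is therefore at least some $c>0$ independent of the interpolant. For minimizers, (8) gives
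$$\|u_p\|_\infty^p+(s-1)c^p\le s+o(1).$$
So $\limsup\|u_p\|_\infty^p\le1$, and Lemma 3.1 applies.

**Part 3.** With $\mu=1$, the bound (8) gives $\|u_p\|_\infty\le(s+1)/p$ for small $p$. Since $((s+1)/p)^p\to1$, Lemma 3.1 applies. ∎
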